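# The level error of the randomization test for mean vector in high dimension under independent innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-flip randomization test based on the Chen–Qin statistic is known to have level $\alpha+o(1)$ in high dimension without a symmetry assumption. This paper determines the order of the error. Suppose the observations are linear transforms of independent innovations with uniformly bounded moments of every order. Suppose also that $\lambda=\max\{\lambda_{\max}(\Sigma)/\sqrt{\mathrm{tr}\Sigma^2},\,n^{-b}\}\to0$, where $b>0$ is any fixed number. We prove that the level error is $O(\lambda/n)$ if either the innovations satisfy a uniform Cramér condition or $\lambda$ decays polynomially in $n$. Under the Cramér condition we find the leading term explicitly. It is never positive, and it shows that the rate is attained. In particular, for a well-conditioned covariance matrix and a dimension $p$ that grows like a power of $n$, the error is $O(1/(n\sqrt p))$. The results extend to the Monte Carlo test, relative to its attainable level, uniformly in the number of draws.

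Keywords: Randomization test, High dimension, Level error, Edgeworth expansion, Symmetry assumption

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a distribution on $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma\ne0$, and the problem of testing

$$H_0:\mu=0_p\quad\text{versus}\quad H_1:\mu\neq0_p.\tag{1}$$

For large $p$, Bai and Saranadasa (1996) and Chen and Qin (2010) replaced Hotelling's statistic by sums of inner products. The one-sample form of the latter statistic is

$$T(X_1,\dots,X_n)=\sum_{j<i}X_i^TX_j.\tag{2}$$

Wang and Xu (2019) calibrated (2) by changing the signs of the observations at random. This controls the level exactly for symmetric distributions. They proved that the level is still $\alpha+o(1)$ for asymmetric distributions, in a linear model with $\lambda_{\max}(\Sigma)=o(\sqrt{\mathrm{tr}\Sigma^2})$, and they obtained the asymptotic power. Wang and Xu (2022) proved the asymptotic validity of a related two-sample test with no condition on the eigenvalues. These level results do not quantify the error.

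Rates are known for related approximation problems. Under $H_0$, (2) is a degenerate $U$-statistic. Huang et al. (2023) approximated such statistics by Gaussian quadratic forms at the dimension-free rate $n^{-1/14}$. For a fixed kernel with a third moment, Liu et al. (2026) found the optimal rates, the best of which is $n^{-1/2}$. Bentkus and Götze (1999) obtained $O(n^{-1})$ under stronger moment and rank conditions. Fang and Koike (2020) gave bounds for the wild bootstrap over Euclidean balls. For maximum-type statistics, Koike (2024) showed that high dimension can make a wild bootstrap second-order accurate when its multipliers match third moments. Random signs do not match third moments, and none of these results gives an error below order $n^{-1}$ for the test considered here.

We show that the error of the unmodified randomization test can be much smaller than $n^{-1}$. We assume that the innovations of the linear model are independent and have bounded moments of every order. Let $\lambda$ be the ratio $\lambda_{\max}(\Sigma)/\sqrt{\mathrm{tr}\Sigma^2}$, truncated below at an arbitrary fixed power of $1/n$. If $\lambda\to0$ and a Cramér condition holds, then

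$$\Pr(\text{reject }H_0)=\alpha-\frac{\mathrm E(X_1^TX_2)^3}{(\mathrm{tr}\Sigma^2)^{3/2}}\cdot\frac{(2z_\alpha^2+1)\varphi(z_\alpha)}{3\sqrt{2n(n-1)}}+o\Big(\frac\lambda n\Big)$$

under $H_0$. Here $\varphi$ is the standard normal density and $z_\alpha$ is its upper $\alpha$ quantile. The correction is $O(\lambda/n)$ and can only lower the level. The bound $O(\lambda/n)$ also holds without the Cramér condition, and hence for lattice data, if $\lambda$ decays polynomially.

Our assumptions on the innovations are stronger than those of Wang and Xu (2019). In return, their $o(1)$ becomes a sharp rate that improves with the dimension.

Section 2 recalls the test. Section 3 states the results, and Section 4 applies them to two models. Section 5 concludes. All proofs are in the Appendix.

## 2. Randomization Test

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ consist of independent Rademacher variables, independent of the data. We write $\Pr_\epsilon$ and $\mathrm E_\epsilon$ for probability and expectation over $\epsilon$ alone. The randomization test rejects $H_0$ when $\hat p\le\alpha$, where

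$$\hat p={\Pr}_\epsilon\big(T(\epsilon_1X_1,\dots,\epsilon_nX_n)\ge T(X_1,\dots,X_n)\big).\tag{3}$$

The Monte Carlo version, Algorithm 1 of Wang and Xu (2019), computes $T_1^*,\dots,T_B^*$ from $B$ independent sign vectors. It rejects when

$$\tilde p=\frac1{B+1}\Big(1+\sum_{l=1}^B\mathbf 1\{T_l^*\ge T(X_1,\dots,X_n)\}\Big)\le\alpha .$$

Put $k_B=\lfloor\alpha(B+1)\rfloor$. We assume $k_B\ge1$, since otherwise the test never rejects. The attainable level is $\alpha_B=k_B/(B+1)$.

Given the data, the sum in $\tilde p$ is binomial with parameters $B$ and $\hat p$. Let $\xi_B$ be the $k_B$th smallest of $B$ independent uniform variables, independent of the data. Then $\mathrm E\xi_B=\alpha_B$ and

$$\Pr(\tilde p\le\alpha)=\Pr(\hat p\le\xi_B).\tag{4}$$

Hall (1986) used this binomial representation to study the bootstrap with finitely many draws.

## 3. Asymptotic properties

All limits are taken as $n\to\infty$. The dimensions, matrices and distributions may depend on $n$. We use the model

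$$X_i=\mu+\Gamma Z_i,\qquad i=1,\dots,n,\tag{5}$$

where $\Gamma$ is any $p\times m$ matrix with $\Gamma\Gamma^T=\Sigma$, and the vectors $Z_i=(z_{i1},\dots,z_{im})^T$ are i.i.d. We assume that

$$z_{11},\dots,z_{1m}\text{ are independent},\quad \mathrm Ez_{1k}=0,\quad \mathrm Ez_{1k}^2=1,\quad \sup_{n,k}\mathrm E|z_{1k}|^q<\infty\ \text{ for every }q\ge1.\tag{6}$$

The coordinates may have different distributions. The eigenvalue condition is the one used by Wang and Xu (2019):

$$\frac{\lambda_{\max}(\Sigma)}{\sqrt{\mathrm{tr}\Sigma^2}}\to0.\tag{7}$$

Their Theorem 5 gives $\Pr(\hat p\le\alpha)=\alpha+o(1)$ under $H_0$, (5) and (7). In place of (6), it assumes a common fourth moment and the factorization of mixed moments up to order eight.

Fix any $b>0$ and put

$$\lambda=\max\Big\{\frac{\lambda_{\max}(\Sigma)}{\sqrt{\mathrm{tr}\Sigma^2}},\,n^{-b}\Big\},\qquad N=\frac{n(n-1)}2,\qquad A=\frac{\Gamma^T\Gamma}{\sqrt{\mathrm{tr}\Sigma^2}}.$$

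Let $\gamma_k=\mathrm Ez_{1k}^3$. Under $H_0$ we measure asymmetry by

$$\kappa=\frac{\mathrm E(X_1^TX_2)^3}{(\mathrm{tr}\Sigma^2)^{3/2}}=\sum_{k,k'}\gamma_k\gamma_{k'}A_{kk'}^3.\tag{8}$$

The numerator is the squared norm of the tensor $\mathrm EX_1^{\otimes3}$, so $\kappa\ge0$. Since $|A_{kk'}|\le\lambda$ and $\sum A_{kk'}^2=1$, we also have $\kappa=O(\lambda)$.

With $\Phi$ the standard normal distribution function, define

$$\beta(u)=\big(2\Phi^{-1}(u)^2+1\big)\,\varphi\big(\Phi^{-1}(u)\big),\qquad 0<u<1 .$$

All the results below are uniform for $\alpha$ in a compact subset of $(0,1)$.

**Theorem 1.** *Suppose that $H_0$, (5), (6) and (7) hold, together with the Cramér condition*

$$\sup_{n,k}\ \sup_{|t|\ge1}\big|\mathrm Ee^{\mathrm itz_{1k}}\big|<1.\tag{9}$$

*Then, for an absolute constant $c>0$,*

$$\Pr(\hat p\le\alpha)=\alpha-\frac{\kappa\,\beta(\alpha)}{6\sqrt N}+O\Big(\frac\lambda n\,(\lambda+n^{-c})\Big).\tag{10}$$

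*In particular, the level error is $O(\lambda/n)=o(n^{-1})$.*

The next theorem needs no smoothness.

**Theorem 2.** *Suppose that $H_0$, (5) and (6) hold, and that $\lambda=O(n^{-a})$ for some $a>0$. Then*

$$\Pr(\hat p\le\alpha)=\alpha+O(\lambda/n).$$

Both statements carry over to the Monte Carlo test.

**Theorem 3.** *Under the conditions of Theorem 1,*

$$\Pr(\tilde p\le\alpha)=\alpha_B-\frac{\kappa\,\mathrm E\beta(\xi_B)}{6\sqrt N}+O\Big(\frac\lambda n\,(\lambda+n^{-c})\Big).$$

*Under the conditions of Theorem 2, $\Pr(\tilde p\le\alpha)=\alpha_B+O(\lambda/n)$. Both statements are uniform over all $B$ with $k_B\ge1$.*

Choosing $b$ large gives the following consequence.

**Corollary 1.** *Suppose that $H_0$, (5) and (6) hold, that $\Sigma$ has bounded condition number, and that $p\to\infty$ at most polynomially in $n$. Suppose also that either (9) holds or $p$ is at least a positive power of $n$. Then*

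$$\Pr(\hat p\le\alpha)=\alpha+O\Big(\frac1{n\sqrt p}\Big),\qquad \Pr(\tilde p\le\alpha)=\alpha_B+O\Big(\frac1{n\sqrt p}\Big).$$

**Remark 1.** The correction in (10) is the first Edgeworth term for a Studentized mean of $N$ independent variables with skewness $\kappa$; see Hall (1992). The $N$ inner products $X_i^TX_j$ are dependent, however. The third cumulant of the standardized statistic is

$$\frac{\kappa}{\sqrt N}+\frac{n(n-1)(n-2)}{N^{3/2}}\,\mathrm{tr}A^3 .$$

For $\Gamma=I_p$ the second term has order $p^{-1/2}$, which is $n$ times the bound in Corollary 1. Theorem 1 shows that randomization removes its effect to the order displayed.

**Remark 2.** Some lower truncation of $\lambda$ is necessary. For standard normal data the level is a multiple of $2^{1-n}$, however large $p$ is.

## 4. Examples

First let $\Gamma=I_p$. Let all innovations have one fixed standardized distribution, with a density, all moments, and skewness $\gamma\neq0$. Then $\kappa=\gamma^2/\sqrt p$. If $p\to\infty$ at most polynomially in $n$, Theorem 1 gives

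$$\Pr(\hat p\le\alpha)=\alpha-(1+o(1))\frac{\gamma^2\beta(\alpha)}{3\sqrt2\,n\sqrt p}.$$

Hence the order $\lambda/n$ in Theorems 1 and 2 cannot be improved. At $\alpha=0.05$ the correction is about $-0.156\,\gamma^2/(n\sqrt p)$. The error has exact order $n^{-3/2}$ when $p=n$, and $n^{-2}$ when $p=n^2$.

Next consider the moving average model simulated by Wang and Xu (2019), with a fixed order, fixed positive coefficients and standardized $\mathrm{Gamma}(4,1)$ innovations. Here $\lambda_{\max}(\Sigma)=O(1)$, $\mathrm{tr}\Sigma^2\asymp p$ and $\gamma_k=1$. The entries of $A$ are nonnegative, and its diagonal entries have order $p^{-1/2}$. Thus $\kappa\asymp p^{-1/2}$. If $p\to\infty$ at most polynomially, the test is conservative for all large $n$, by an amount of exact order $1/(n\sqrt p)$.

## 5. Conclusion Remark

For independent innovations with bounded moments of every order, asymmetry changes the level of the randomization test by $O(\lambda/n)$. This holds under (7) and the Cramér condition, or under polynomial decay of $\lambda$. The test itself is unchanged, so its computational cost and the known power results are unaffected.

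We have not treated lattice innovations when $\lambda$ decays more slowly than every power of $n$. Covariance matrices that violate (7), and innovations that only satisfy a moment factorization, are also outside our results.

## 6. Appendix

**Notation and tools.** Throughout, $\mu=0$. *Case I* refers to the conditions of Theorem 1, and *Case II* to those of Theorem 2. Put

$$\text{Case I: }\ L=n^{1/1000},\quad S=L^{1/6}n/\lambda;\qquad\quad\text{Case II: }\ L=n^{\min(a,1)/1000},\quad S=c_0n/\lambda .$$

The constant $c_0\in(0,1]$ is chosen in Lemma 2. In both cases let $H=L^{20}$.

Bounds are asserted for all large $n$, uniformly in sign vectors, frequencies and other running parameters. Constants may depend on fixed orders of moments and derivatives. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $Y=O_*(y)$ if $\|Y\|_{L^q}=O(y)$ for every fixed $q$. Such bounds can be multiplied, and averaged over signs, by the Hölder and Minkowski inequalities.

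For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_q$ is the $\ell^q$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $\sigma_k$ be the norm of the $k$th row of $A$. Then $\|A\|\le\lambda$, $\sigma_k\le\lambda$ and $\sum_k\sigma_k^2=1$. For $\eta\in\{\pm1\}^n$ put

$$W(\eta)=N^{-1/2}\sum_{j<i}\eta_i\eta_jZ_i^TAZ_j ,$$

so that $\hat p=\Pr_\epsilon(W(\epsilon)\ge W(\mathbf 1))$.

We use four standard inequalities.

1. *Burkholder (1973).* For martingale differences $d_i$ and $q\ge2$, we have $\|\sum d_i\|_{L^q}^2\le C_q\sum\|d_i\|_{L^q}^2$.
2. *Whittle (1960).* If the coordinates of $Y$ satisfy (6), then $v^TY=O_*(|v|)$ and $Y^TDY-\mathrm{tr}D=O_*(\|D\|_F)$. This covers bilinear forms in independent vectors. Normalized signed sums of the $Z_i$ again satisfy (6).
3. *Talagrand (1996).* A convex $K$-Lipschitz function of independent variables with values in $[-R,R]$ deviates from its median by $x$ or more with probability at most $4\exp\{-x^2/(16K^2R^2)\}$.
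4. *Esseen's inequality (Petrov, 1975, Chapter V).* Let $F_1$ be bounded and nondecreasing. Let $F_2$ be differentiable and of bounded variation, with the same limits at $\pm\infty$. If $f_1,f_2$ are their Fourier–Stieltjes transforms, then
$$\sup|F_1-F_2|\le C\int_{-S}^S\frac{|f_1(t)-f_2(t)|}{|t|}\,dt+\frac CS\sup|F_2'|.$$

We also use the following consequence of the concavity of $\log(1+x)$. If $D$ is symmetric and $\|D\|^2\le\|D\|_F^2/M$, then

$$\det(I+x^2D^2)\ge(1+x^2\|D\|_F^2/M)^M.\tag{11}$$

Let $Q=(Y^TAY-\mathrm{tr}A)/\sqrt2$, where $Y$ is standard normal. Denote its distribution function by $G$ and its characteristic function by $f$.

The proof has three parts. Lemma 3 replaces $1-\hat p$ by a smooth function of the data, with error $O(1/S)$. Lemma 4 computes the effect of asymmetry on smooth functions of this quantity. Lemma 5 passes from smooth functions to indicators. All three rest on the oscillation estimate in Lemma 2.

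**Lemma 1.** *For every $M$, $|f(t)|\le C_M(1+|t|)^{-M}$. For every $j\ge0$, $G^{(j)}-\Phi^{(j)}$ is $O(\lambda)$ in the supremum norm, and also in $L^2(\mathbb R)$ if $j\ge1$. For $\vartheta\in C^3(\mathbb R)$,*

$$|\mathrm E\vartheta(W(\eta))-\mathrm E\vartheta(Q)|\le C\big(\|\vartheta'\|_\infty+\|\vartheta'''\|_\infty\big)n^{-1/2}.\tag{12}$$

*Proof.* We have $|f(t)|=\det(I+2t^2A^2)^{-1/4}$. The first claim follows from (11), because $\lambda\to0$.

If $\lambda_k$ are the eigenvalues of $A$, then

$$(\log f)'(t)=-t\sum_k\frac{\lambda_k^2}{1-\mathrm i\sqrt2\,t\lambda_k}.$$

Hence $|\log f(t)+t^2/2|\le\lambda|t|^3$. Since $|f(t)|\ge e^{-t^2/2}$, it follows that $|f(t)-e^{-t^2/2}|\le\lambda|t|^3|f(t)|$. Fourier inversion and Plancherel's theorem give the second claim.

For (12), use Lindeberg's method and replace the $Z_i$ by standard normal vectors one at a time. The statistic is affine in each vector, and its linear part is $O_*(n^{-1/2})$. The total error is therefore $O(\|\vartheta'''\|_\infty n^{-1/2})$. For normal vectors, put $Y=n^{-1/2}\sum\eta_iZ_i$. Then

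$$W(\eta)=\frac n{2\sqrt N}\Big(Y^TAY-\frac1n\sum_iZ_i^TAZ_i\Big)=Q+O_*(n^{-1/2}).\qquad\square$$

View $(z_{ik})$ as an array with $n$ rows and $m$ columns. A *block* is a subarray $(z_{ik})_{i\in I,k\in J}$. Let $A_J$ be the principal submatrix of $A$ indexed by $J$, and define

$$\Omega(s,r,J)=\sup\big|\mathrm E\exp\{\mathrm isN^{-1/2}V^TA_JV'+\mathrm iy+\mathrm iy'\}\big|.$$

The supremum runs over:

- two blocks with column set $J$ and disjoint sets of $r$ rows;
- the sums $V$ and $V'$ of the rows of these blocks, taken with arbitrary signs;
- all real measurable functions $y$ of the first block and $y'$ of the second.

**Lemma 2.** *(a) Fix $c>0$. If $cn\le r\le n/2$, $|s|\le3\sqrt n$ and $J$ contains all columns, then $\Omega(s,r,J)\le C_M(1+|s|)^{-M}$ for every $M$.*

*(b) If $L\le|s|\le2S$, there are $r$, $J$ and $\theta\in(0,1]$ such that $\Omega(s,r,J)$ is negligible and*

$$\sum_{k\in J}\sigma_k^2\le4\theta,\qquad\|A_J\|_F\le\theta,\qquad\frac{|s|r\theta}n\le2L^{1/2},\qquad\frac rn\le\frac{2L^{1/2}}{\min(|s|,n)}.\tag{13}$$

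*Proof.* We first choose the parameters in (b). Let $r_0=\lceil L^{1/6}\rceil$ in Case I and $r_0=1$ in Case II. Put $x=nL^{1/2}/|s|$.

If $x\ge r_0$, take $r=\lceil x\rceil$, $\theta=1$ and all columns.

If $x<r_0$, take $r=r_0$ and $\theta=x/r_0$. Then $\theta/\lambda\ge L^{1/6}/4$. Since $\sigma_k^2\le\theta$, the columns can be divided into at most $2/\theta$ groups, each with $\sum\sigma_k^2\le2\theta$. Some pair of groups, possibly equal, carries at least $\theta^2/4$ of the sum $\sum A_{kk'}^2=1$. Their union $J$ has $\|A_J\|_F\ge\theta/2$. Deleting one index lowers this norm by at most $2\lambda\le\theta/2$. We may therefore shrink $J$ until $\theta/2\le\|A_J\|_F\le\theta$.

In both situations (13) holds. With $\tau=s/\sqrt N$, we also have

$$r|\tau|\,\|A_J\|_F\ge L^{1/2}/2\quad\text{in (b)},\qquad r|\tau|\,\|A_J\|_F\ge c|s|\quad\text{in (a)}.\tag{14}$$

The ratio $R=\|A_J\|_F/\lambda$ tends to infinity. In Case II it is at least $L^{1/6}/8$.

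We now use the symmetrization argument of Götze (1979). Let $\tilde V$ be the difference of two independent copies of $V$, and define $\tilde V'$ in the same way. Put $\rho_k(t)=|\mathrm Ee^{\mathrm itz_{1k}}|^2$. Two applications of the Cauchy–Schwarz inequality remove $y$ and $y'$ and give

$$\Omega^4\le\mathrm Ee^{\mathrm i\tau\tilde V^TA_J\tilde V'}=\mathrm E\prod_{k\in J}\rho_k\big(\tau(A_J\tilde V')_k\big)^r.\tag{15}$$

*Case I.* Condition (9) and the inequality $1-\rho_k(2t)\le4(1-\rho_k(t))$ give $\rho_k(t)\le\exp\{-c_1\min(t^2,1)\}$ for some $c_1>0$. Hence, for every vector $v$,

$$\prod_k\rho_k(v_k)^r\le e^{-c_1r|v|^2}+e^{-c_1r}.$$

Apply this in (15). Then write $e^{-c_1r|v|^2}=\mathrm E\exp(\mathrm i\sqrt{2c_1r}\,Y^Tv)$ with $Y$ standard normal, and apply the same bound to the expectation over $\tilde V'$. We obtain

$$\Omega^4\le2e^{-c_1r}+\det(I+4c_1^2r^2\tau^2A_J^2)^{-1/2}.$$

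Both (a) and (b) follow from (11), (14), $R\to\infty$ and $r\ge L^{1/6}$.

*Case II.* The vector $\zeta=\tilde V'/\sqrt{2r}$ satisfies (6) and has symmetric coordinates. We claim that w.o.p.

$$|A_J\zeta|^2\ge\tfrac12\|A_J\|_F^2,\qquad|A_J\zeta|_4^4\le C\lambda^2\|A_J\|_F^2.\tag{16}$$

The first bound holds because $|A_J\zeta|^2=\|A_J\|_F^2\{1+O_*(1/R)\}$.

For the second, let $\zeta'_k=\zeta_k\mathbf 1\{|\zeta_k|\le R^{1/8}\}$. Both $\zeta'$ and $\zeta-\zeta'$ are centered. By (6), $\mathrm E|A_J(\zeta-\zeta')|^2$ is negligible, so $|A_J(\zeta-\zeta')|_4\le\lambda$ w.o.p. Moreover,

$$\mathrm E|A_J\zeta'|_4^4\le C\sum_k\big((A_J^2)_{kk}\big)^2\le C\lambda^2\|A_J\|_F^2=C(\lambda R^{1/2})^4.$$

The function $v\mapsto|A_Jv|_4$ is convex and $\lambda$-Lipschitz. Talagrand's inequality with deviation $\lambda R^{1/2}$ now proves (16).

For all $t$ we have $\rho_k(t)\le1-t^2+Ct^4\le\exp(-t^2+Ct^4)$. By (15) and (16), up to a negligible term,

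$$\Omega^4\le\exp\big\{-r^2\tau^2\|A_J\|_F^2\,(1-C_1r\tau^2\lambda^2)\big\},$$

where $C_1$ does not depend on $c_0$. In (a), and in (b) with $\theta=1$, we have $r\tau^2\lambda^2\le8L\lambda^2\to0$. In (b) with $\theta<1$, we have $r=1$ and $r\tau^2\lambda^2\le16c_0^2$. Choose $c_0$ so that $16C_1c_0^2\le1/2$. Then (14) completes the proof. $\square$

Fix a real even Schwartz function $K$ whose Fourier transform $\hat K$ takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $R>0$ let $g_R(x)=\int_{-\infty}^{Rx}K$, and write $g=g_L$. Thus $g^{(j)}=O(L^j)$. Define

$$F(x)=\mathrm E_\epsilon\,g(x-W(\epsilon)),\qquad U(\eta)=F(W(\eta)).$$

**Lemma 3.** *For every $j\ge0$,*

$$\sup_x|F^{(j)}(x)-G^{(j)}(x)|=O_*(L^{j+3}n^{-1/2}).\tag{17}$$

*Moreover, w.o.p.,*

$$\sup_x\big|{\Pr}_\epsilon(W(\epsilon)\le x)-F(x)\big|\le C/S,\tag{18}$$

*and the same holds with $W(\epsilon)<x$.*

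*Proof.* Let $f_n(t)=\mathrm E_\epsilon e^{\mathrm itW(\epsilon)}$. Write $W(\epsilon)=W^{(i)}+\epsilon_iw_i$, where $W^{(i)}$ omits row $i$ and $w_i=O_*(n^{-1/2})$. Averaging over $\epsilon_i$ gives

$$f_n(t)=\mathrm E_\epsilon\big\{e^{\mathrm itW^{(i)}}\cos(tw_i)\big\}.$$

This differs by $O_*(t^2/n)$ from a variable that does not depend on $Z_i$. Burkholder's inequality for the Doob martingale then gives $f_n(t)-\mathrm Ef_n(t)=O_*(t^2n^{-1/2})$. Together with (12),

$$f_n(t)-f(t)=O_*\big((|t|+|t|^3)n^{-1/2}\big).$$

The Fourier–Stieltjes transform of $F$ is $f_n(t)\hat K(t/L)$. Fourier inversion and the decay of $f$ prove (17).

Let $\epsilon'$ be an independent copy of $\epsilon$, and let $I_0=\{i:\epsilon_i=\epsilon_i'\}$. Then

$$\mathrm E|f_n(t)|^2=\mathrm E\exp\Big(2\mathrm itN^{-1/2}\sum_{i\in I_0,\,j\notin I_0}\epsilon_i\epsilon_jZ_i^TAZ_j\Big).$$

W.o.p., both $I_0$ and its complement have at least $n/4$ elements. For $L\le|t|\le S$, take $r$ and $J$ from Lemma 2(b) with $s=2t$. Since $r=o(n)$, we can place one block in $I_0$ and one in its complement. Conditioning on the signs and on all other entries shows that $\mathrm E|f_n(t)|^2$ is negligible.

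Hence $\int_{L\le|t|\le S}|f_n(t)/t|\,dt\le1/S$ w.o.p. By (17), $\sup|F'|\le C$ w.o.p. Esseen's inequality gives (18). The version with strict inequality follows from the continuity of $F$. $\square$

Call a smooth function $\psi=\psi_n$ on $\mathbb R$ *admissible* if, for every $j\ge0$, we have $\psi^{(j)}=O(H^j)$ on $\mathbb R$ and $\psi^{(j)}=O(1)$ outside a fixed compact subset of $(0,1)$.

**Lemma 4.** *For admissible $\psi$,*

$$\mathrm E\psi(U(\mathbf 1))-\mathrm E\psi(U(\epsilon))=-\frac\kappa{6\sqrt N}\int_0^1\psi'(u)\beta(u)\,du+O\Big(\frac{\lambda^2}n+\frac\lambda{n^{5/4}}\Big).$$

*Proof.* By a fixed partition of unity, it suffices to treat two types of admissible functions. Those of the *first type* are supported in a fixed compact subset of $(0,1)$. Those of the *second type* have $\psi^{(j)}=O(1)$ on $\mathbb R$ for every $j$.

*Step 1: reduction to two rows.* Let $\Lambda(v)=\mathrm E\psi(U(\eta))$ when the $\eta_i$ are independent signs with mean $v$. This polynomial is even, because $W(-\eta)=W(\eta)$. The left side of the lemma is therefore

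$$\Lambda(1)-\Lambda(0)=\int_0^1(1-v)\Lambda''(v)\,dv .$$

By exchangeability of the rows, $\Lambda''(v)$ is $n(n-1)$ times an average over $\eta_3,\dots,\eta_n$ of

$$\Delta=\frac14\sum_{\eta_1,\eta_2=\pm1}\eta_1\eta_2\,\mathrm E\psi(U(\eta)).$$

It suffices to prove that, for fixed $\eta_3,\dots,\eta_n$,

$$\Delta=-\frac{\kappa}{6N^{3/2}}\int_0^1\psi'\beta+O(\lambda^2n^{-3}+\lambda n^{-13/4}).\tag{19}$$

*Step 2: Taylor expansion.* Replacing $\epsilon_i$ by $\eta_i\epsilon_i$ gives $U(\eta)=\mathrm E_\epsilon g(D_\epsilon+R_\epsilon)$, where

$$D_\epsilon=N^{-1/2}\sum_{3\le j<i}(1-\epsilon_i\epsilon_j)\eta_i\eta_jZ_i^TAZ_j,$$

$$R_\epsilon=\eta_1Z_1^Tx_\epsilon+\eta_2Z_2^Ty_\epsilon+\eta_1\eta_2(1-\epsilon_1\epsilon_2)N^{-1/2}Z_1^TAZ_2 .$$

Here $x_\epsilon=N^{-1/2}A\sum_{i\ge3}(1-\epsilon_1\epsilon_i)\eta_iZ_i$, and $y_\epsilon$ is the same vector with $\epsilon_2$ in place of $\epsilon_1$. Note that $R_\epsilon=O_*(n^{-1/2})$. Put $U_j=\mathrm E_\epsilon g^{(j)}(D_\epsilon)$. By (17),

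$$U_j=G^{(j)}(W(\eta))+O_*(L^6n^{-1/2}),\qquad0\le j\le3.\tag{20}$$

Expand $v\mapsto\psi(\mathrm E_\epsilon g(D_\epsilon+vR_\epsilon))$ at zero and evaluate at $v=1$. The remainder of order $M$ is $O_*((HL)^Mn^{-M/2})$. Since $\lambda\ge n^{-b}$, this is $O_*(\lambda^2n^{-3})$ for a large fixed $M$.

The constant term does not contribute to $\Delta$. The other terms are constant multiples of

$$\mathrm E_{\epsilon^1,\dots,\epsilon^\nu}\Big[\psi^{(\nu)}(U_0)\prod_{l=1}^\nu g^{(e_l)}(D_{\epsilon^l})\cdot\Xi\Big],\qquad e_l\ge1.\tag{21}$$

Here the $\epsilon^l$ are independent copies of $\epsilon$. The variable $\Xi$ is a product of $\sum e_l$ factors, each of which is one of the three summands of some $R_{\epsilon^l}$.

Let $d_1$ and $d_2$ be the degrees of $\Xi$ in $Z_1$ and $Z_2$. Let $d_0$ be the number of factors of the third kind, so that $\sum e_l=d_1+d_2-d_0$. The coefficient of $\Xi$ in (21) is $O((HL)^{d_1+d_2})$ and does not involve $Z_1,Z_2,\eta_1,\eta_2$.

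The sum over $\eta_1,\eta_2$ removes a term unless both $d_1$ and $d_2$ are odd. Since $\mathrm EZ_1=\mathrm EZ_2=0$, only terms with $d_1,d_2\ge3$ remain.

*Step 3: terms with $d_1+d_2\ge8$.* Put $[v]=\max(|v|,\lambda^{-1/3}|v|_3)$. For odd $d$,

$$\Big|\mathrm E\prod_{l=1}^dZ_1^Tv_l\Big|\le C\lambda\prod_{l=1}^d[v_l].\tag{22}$$

To see this, expand the moment in cumulants. Each partition without singletons has a part $P$ of size at least three. By independence of the coordinates, its cumulant is bounded by

$$C\sum_k\prod_{l\in P}|v_{lk}|\le C\prod_{l\in P}|v_l|_3\le C\lambda\prod_{l\in P}[v_l].$$

Parts of size two are bounded by the Cauchy–Schwarz inequality. This proves (22).

Each of the vectors $x_\epsilon$ and $N^{-1/2}AZ_2$ has $k$th coordinate $O_*(\sigma_kn^{-1/2})$. Since $\sum\sigma_k^2=1$ and $\sum\sigma_k^3\le\lambda$, each has $[\,\cdot\,]=O_*(n^{-1/2})$. Apply (22) conditionally on everything except $Z_1$. The terms under consideration contribute $O(\lambda(HL)^8n^{-4})=O(\lambda n^{-13/4})$.

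*Step 4: terms with $d_0=d_1=d_2=3$.* The variable $D_\epsilon$ does not involve $\epsilon_1,\epsilon_2$, and $\mathrm E(1-\epsilon_1\epsilon_2)^j=2^{j-1}$ for $j\ge1$. These terms therefore sum to

$$\frac\kappa{6N^{3/2}}\,\mathrm E\big[\psi'''(U_0)U_1^3+6\psi''(U_0)U_1U_2+4\psi'(U_0)U_3\big].$$

By (20) and (12), the expectation differs by $O((H^4L^6+H^6)n^{-1/2})=O(n^{-1/4})$ from

$$\begin{aligned}\mathcal I(G)&=\int\big\{\psi'''(G)(G')^3+6\psi''(G)G'G''+4\psi'(G)G'''\big\}G'\,dx\\&=\int\psi'(G)\big\{G'G'''-3(G'')^2\big\}\,dx .\end{aligned}$$

The second line follows from two integrations by parts.

We have $\mathcal I(G)=\mathcal I(\Phi)+O(\lambda)$. For the second type of $\psi$, this is immediate from Lemma 1. For the first type, write

$$\mathcal I(G)=-\int_0^1\psi'\beta_G=\int_0^1\psi\,\beta_G',\qquad\beta_G=\Big(\frac{3(G'')^2}{G'}-G'''\Big)\circ G^{-1}.$$

Lemma 1 gives $\beta_G'-\beta_\Phi'=O(\lambda)$ on compact subsets of $(0,1)$, and $\psi$ is bounded.

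Direct calculation gives $\beta_\Phi=\beta$ and $\mathcal I(\Phi)=-\int_0^1\psi'\beta$. As $\kappa=O(\lambda)$, these terms give the right side of (19).

*Step 5: terms with $d_1=d_2=3$ and $d_0\le2$.* It remains to show that these terms are $O(\lambda^2n^{-3})$, with no loss of a power of $H$ or $L$. Here $\nu\le6$. Integrating out $Z_1$ and $Z_2$ turns $\Xi$ into a bounded multiple of

$$\Pi=N^{-d_0/2}\sum_{k,k'}\gamma_k\gamma_{k'}A_{kk'}^{d_0}\prod_{j=1}^{3-d_0}x^{(j)}_ky^{(j)}_{k'},$$

where each $x^{(j)}$ is some $x_{\epsilon^l}$ and each $y^{(j)}$ is some $y_{\epsilon^l}$. The arrays $(A_{kk'})$ and $(\sigma_k\sigma_{k'})$ have unit $\ell^2$ norm, and $\sigma_k\sigma_{k'}\le\lambda^2$. Hence

$$\Pi=O_*\Big(n^{-3}\sum_{k,k'}|A_{kk'}|^{d_0}(\sigma_k\sigma_{k'})^{3-d_0}\Big)=O_*(\lambda^2n^{-3}).\tag{23}$$

This bound still holds if the sums over $i$ that define the vectors are restricted to arbitrary subsets.

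Let $W_0$ be $W(\eta)$ with rows 1 and 2 omitted. By (20), replacing $U_0$ by $G(W_0)$ costs $O(H^7L^{12}n^{-1/2}\cdot\lambda^2n^{-3})=o(\lambda^2n^{-3})$. Put $\vartheta(w)=\psi^{(\nu)}(G(w))/(1+w^2)$. By Fourier inversion, it remains to bound the average over the signs of

$$\int|\hat\vartheta(t_0)|\prod_{l=1}^\nu|t_l|^{e_l-1}\hat K(t_l/L)\;\Big|\mathrm E\Big[(1+W_0^2)\,\Pi\,e^{\mathrm i(t_0W_0+\sum_lt_lD_{\epsilon^l})}\Big]\Big|\,dt_0\cdots dt_\nu,\tag{24}$$

where the expectation is over the data.

We have $|\hat\vartheta(t)|\le C(1+|t|)^6$. For the second type of $\psi$, this holds because $\vartheta$ is bounded in $L^1$. For the first type, use

$$\psi^{(\nu)}\circ G=\Big(\frac1{G'}\frac d{dw}\Big)^\nu(\psi\circ G)$$

and integrate by parts $\nu$ times. The support lies in a fixed bounded interval on which $G'$ is bounded below.

We also have $|\hat\vartheta(t)|\le C_MH^{6+M}|t|^{-M}$, so the region $|t_0|>\sqrt n$ contributes a negligible amount. Since $|t_l|\le2L$ for $l\ge1$, we may assume that $t_*=\max_{0\le l\le\nu}|t_l|\le\sqrt n$.

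Divide the rows $i\ge3$ into $2^\nu$ cells according to $(\epsilon_i^1,\dots,\epsilon_i^\nu)$. W.o.p. every cell has at least $n/128$ rows, and the other sign configurations contribute a negligible amount. In the phase of (24), the coefficient of $N^{-1/2}\eta_i\eta_jZ_i^TAZ_j$ is $t_0$ for two rows in the same cell. It is $t_0+2t_l$ for rows in two cells that differ only in position $l$. One of these coefficients, say $s$, satisfies $t_*\le|s|\le3t_*$.

We can thus choose eleven pairs of row sets such that the coefficient between the two sets of each pair is $s$. All 22 sets can be taken disjoint and of size $\lfloor n/3000\rfloor$.

Each monomial of $(1+W_0^2)\Pi$ involves at most ten rows. Split every sum over rows according to the eleven pairs and the remaining rows. This gives a bounded number of terms. Each is $O_*(\lambda^2n^{-3})$ by (23), and each omits at least one pair.

Condition on all rows outside an omitted pair and apply Lemma 2(a). The expectation in (24) is then at most $C_M\lambda^2n^{-3}(1+t_*)^{-M}$ in absolute value. For large $M$, the integral is $O(\lambda^2n^{-3})$. This proves (19). $\square$

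Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function with compact support in $(0,1)$. By Lemma 1, there is a smooth function $\ell$ on $\mathbb R$, with $\ell^{(j)}=O(1)$ for every $j$, that equals $G^{-1}$ on a fixed neighbourhood of the support of $\chi$.

In the next proof we expand the nonlinear part of a statistic so that each term leaves some variables free. This device is familiar from Edgeworth expansions for symmetric statistics; see Bentkus et al. (1997). Here the free variables form blocks that may occupy only a small part of each row. This is what allows frequencies far above $n$.

**Lemma 5.** *The quantity $\mathrm E\big[\chi(U(\eta))e^{\mathrm is\ell(U(\eta))}\big]$ is negligible, uniformly in $\eta$ and in $H\le|s|\le S$.*

*Proof.* Take $r,J,\theta$ from Lemma 2(b). Put $\omega=\sqrt{r/n}$ and $h=\omega\sqrt\theta$. By (13),

$$n^{-1/2}\le\omega\le2L^{-9},\qquad h\le\omega,\qquad|s|h^2\le2L^{1/2}.\tag{25}$$

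Fix an integer $M\ge3$. Choose $M^2+2$ blocks with column set $J$ and disjoint row sets $I_l$ of size $r$. Multiply the entries of block $l$ by $v_l\in[0,1]$, and denote the resulting statistic by $W(\epsilon;v)$. Then

$$W(\epsilon;v)=W(\epsilon;0)+\sum_lv_lw_l(\epsilon)+\sum_{l\le l'}v_lv_{l'}w_{ll'}(\epsilon).$$

By (13) and Whittle's inequality, $w_l=O_*(h)$ and $w_{ll'}=O_*(h^2)$. Define

$$u(v)=\mathrm E_\epsilon g\big(W(\eta;v)-W(\epsilon;v)\big),\qquad V(v)=\ell(u(v))-W(\eta;v).$$

Thus $u(\mathbf 1)=U(\eta)$. Every partial derivative of order $j\ge1$ of $V$ or $\chi\circ u$ is $O_*((Lh)^j)$, uniformly in $v$.

Let $\mathcal E$ be the event that $u(0)$ lies in the support of $\chi$. We claim that, for $l\ne l'$,

$$\mathbf 1_{\mathcal E}\,\partial_l\partial_{l'}V(0)=O_*(h^2L^5\omega).\tag{26}$$

To prove this, put $D=W(\eta;0)-W(\epsilon;0)$ and reverse the signs $\epsilon_i$ for $i\in I_l$. This preserves the law of $\epsilon$ and acts as follows:

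$$w_{ll'}\mapsto-w_{ll'},\qquad w_l\mapsto-w_l+O_*(h\omega),\qquad w_{l'}\mapsto w_{l'}+O_*(h\omega),\qquad D\mapsto D+O_*(\omega).$$

The two errors $O_*(h\omega)$ come from pairs of rows in $I_l\times I_l$ and in $I_{l'}\times I_l$. Their squared coefficients sum to $O(r^2\theta/n^2)$.

Average each expression with its image under this reversal. For $j=1,2$, we get $\mathrm E_\epsilon[g^{(j)}(D)w_l(\epsilon)]=O_*(L^3h\omega)$, and by symmetry the same holds for $w_{l'}$. Likewise, both $\mathrm E_\epsilon[g''(D)w_l(\epsilon)w_{l'}(\epsilon)]$ and $\mathrm E_\epsilon[g'(D)w_{ll'}(\epsilon)]$ are $O_*(L^3h^2\omega)$.

Write $W=W(\eta)$. By (17), $\mathrm E_\epsilon g^{(j)}(D)=G^{(j)}(W)+O_*(L^5\omega)$ for $j\le2$. Therefore

$$\begin{aligned}u(0)&=G(W)+O_*(L^5\omega),\\ \partial_lu(0)&=G'(W)w_l(\eta)+O_*(hL^5\omega),\\ \partial_l\partial_{l'}u(0)&=G''(W)w_l(\eta)w_{l'}(\eta)+G'(W)w_{ll'}(\eta)+O_*(h^2L^5\omega).\end{aligned}$$

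The chain rule gives

$$\partial_l\partial_{l'}V(0)=(\ell\circ G)''(W)\,w_l(\eta)w_{l'}(\eta)+\{(\ell\circ G)'(W)-1\}\,w_{ll'}(\eta)+O_*(h^2L^5\omega).$$

The two coefficients are bounded, and they vanish when $G(W)$ is within a fixed distance of the support of $\chi$. On $\mathcal E$ they are thus bounded by $C|G(W)-u(0)|=O_*(L^5\omega)$. This proves (26).

Now expand $V$ and $\chi\circ u$ at $v=0$ through degree $M-1$, and evaluate at $v=\mathbf 1$. The remainders are $O_*((Lh)^M)$. Write the Taylor polynomial of $V$ as $V_0+\sum_lV_l+V_*$. Here $V_0$ is the constant term, $V_l$ collects the pure powers of $v_l$, and $V_*$ collects the mixed monomials. By (25) and (26),

$$\mathbf 1_{\mathcal E}\,sV_*=O_*\big(|s|h^2L^5\omega+|s|(Lh)^3\big)=O_*(L^{-3}).$$

The Taylor polynomial $\chi_M$ of $\chi\circ u$ vanishes outside $\mathcal E$. Consequently

$$\chi(U(\eta))e^{\mathrm is\ell(U(\eta))}=e^{\mathrm is(W+V_0+\sum_lV_l)}\,\chi_M\sum_{j<M}\frac{(\mathrm isV_*)^j}{j!}+O_*(SL^{-3M}).$$

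A Taylor coefficient depends on block $l$ only if its monomial contains $v_l$. Multiplying out $\chi_M\sum_{j<M}(\mathrm isV_*)^j/j!$ gives a bounded number of terms. Each has $L^1$ norm $O(S^M)$ and involves at most $M^2$ blocks, so each omits two blocks.

Condition on all entries outside these two blocks. The phase is then the bilinear form in the definition of $\Omega(s,r,J)$, plus a function of each block separately. By Lemma 2(b), every term has negligible expectation. Finally, $S\le n^{b+2}$ and $M$ is arbitrary, which proves the lemma. $\square$

**Proof of Theorems 1 and 2.** Put $\delta=1/S+\lambda^2/n$. We show that, in both cases,

$$\Pr(\hat p\le\alpha)=\alpha-\frac{\kappa\beta(\alpha)}{6\sqrt N}+O(\delta)\tag{27}$$

uniformly on compact subsets of $(0,1)$. In Case I this is (10) with $c=1/6000$. In Case II it gives Theorem 2, because $\kappa=O(\lambda)$.

Let $u$ range over a compact interval in $(0,1)$. Choose $\chi$ equal to one on a neighbourhood of this interval, and define

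$$\psi_u(x)=(1-\chi(x))\mathbf 1\{x>u\}+\chi(x)\,g_H\big(\ell(x)-\ell(u)\big).$$

These functions are admissible, uniformly in $u$. For fixed $\eta$, consider

$$F_1(x)=\mathrm E\big[\chi(U(\eta))\mathbf 1\{\ell(U(\eta))\le x\}\big],\qquad F_2(x)=\mathrm E\big[\chi(U(\eta))\,g_H(x-\ell(U(\eta)))\big].$$

Their Fourier–Stieltjes transforms agree on $[-H,H]$. By Lemma 5, both transforms are negligible for $H\le|s|\le S$. By (17) and (12),

$$F_2'(x)=\int\chi(G(y))\,HK(H(x-y))\,G'(y)\,dy+O(H^4n^{-1/2})=O(1).$$

Esseen's inequality gives $\sup|F_1-F_2|=O(1/S)$. Evaluate this at $x=\ell(u)$ and use $g_H(-x)=1-g_H(x)$. For every $\eta$, we obtain

$$\Pr(U(\eta)>u)=\mathrm E\psi_u(U(\eta))+O(1/S).$$

The difference $\psi_u-\mathbf 1\{\cdot>u\}$ is supported in a fixed compact subset of $(0,1)$ and has $L^1$ norm $O(1/H)$. Since $\beta$ tends to zero at both endpoints, integration by parts gives $\int_0^1\psi_u'\beta=\beta(u)+O(1/H)$. Both $\lambda/(nH)$ and $\lambda n^{-5/4}$ are $O(1/S)$. Lemma 4 therefore yields

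$$\Pr(U(\mathbf 1)>u)=\Pr(U(\epsilon)>u)-\frac{\kappa\beta(u)}{6\sqrt N}+O(\delta).\tag{28}$$

Let $\epsilon'$ be an independent copy of $\epsilon$, and let $\zeta$ be an independent uniform variable on $(0,1)$. Given the data, the variable

$$\tilde U={\Pr}_{\epsilon'}\big(W(\epsilon')<W(\epsilon)\big)+\zeta\,{\Pr}_{\epsilon'}\big(W(\epsilon')=W(\epsilon)\big)$$

is exactly uniform on $(0,1)$. By (18), w.o.p.,

$$|\tilde U-U(\epsilon)|\le C/S,\qquad|1-\hat p-U(\mathbf 1)|\le C/S.\tag{29}$$

The first bound gives $\Pr(U(\epsilon)>u)=1-u+O(1/S)$. The second places $\Pr(\hat p\le\alpha)$ between the two values $\Pr(U(\mathbf 1)>1-\alpha\pm2C/S)$, up to a negligible term. The function $\beta$ is Lipschitz on compact sets and satisfies $\beta(1-\alpha)=\beta(\alpha)$. Hence (28) gives (27). $\square$

**Proof of Theorem 3.** The density of $\xi_B$ is

$$\pi(u)=B\Pr\{\mathrm{Bin}(B-1,u)=k_B-1\}.$$

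By (4), $\Pr(\tilde p\le\alpha)=\int_0^1\Pr(\hat p\le u)\pi(u)\,du$. Let $\chi_0$ be a fixed smooth cutoff with compact support in $(0,1)$ that equals one on a neighbourhood of the range of $\alpha$. Put $\pi_0=\chi_0\pi$ and $\pi_1=\pi-\pi_0$. It suffices to prove that, for $j=0,1$,

$$\int_0^1\Pr(\hat p\le u)\pi_j(u)\,du=\int_0^1\Big(u-\frac{\kappa\beta(u)}{6\sqrt N}\Big)\pi_j(u)\,du+O(\delta).\tag{30}$$

For $j=0$ this follows from (27).

The $l$th derivative of $\pi$ is a linear combination of the probabilities

$$\Pr\{\mathrm{Bin}(B-1-l,u)=k_B-1-i\},\qquad0\le i\le l,$$

with coefficients $O(B^{l+1})$. On the support of $1-\chi_0$, Hoeffding's inequality makes these probabilities exponentially small in $B$. Hence every derivative of $\pi_1$ is bounded on $[0,1]$, uniformly in $B$.

The function $\psi(x)=\int_{1-x}^1\pi_1(u)\,du$ on $[0,1]$ thus extends to a function on $\mathbb R$ with $\psi^{(l)}=O(1)$ for every $l$. By (29),

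$$\int_0^1\Pr(\hat p\le u)\pi_1(u)\,du=\mathrm E\psi(1-\hat p)=\mathrm E\psi(U(\mathbf 1))+O(1/S),$$

$$\mathrm E\psi(U(\epsilon))=\int_0^1\psi(x)\,dx+O(1/S)=\int_0^1u\,\pi_1(u)\,du+O(1/S).$$

Also $\int_0^1\psi'\beta=\int_0^1\pi_1\beta$. Lemma 4 now gives (30) for $j=1$. $\square$

## References

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Bentkus, V., Götze, F., 1999. Optimal bounds in non-Gaussian limit theorems for U-statistics. Annals of Probability 27, 454–521.

Bentkus, V., Götze, F., van Zwet, W.R., 1997. An Edgeworth expansion for symmetric statistics. Annals of Statistics 25, 851–896.

Burkholder, D.L., 1973. Distribution function inequalities for martingales. Annals of Probability 1, 19–42.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics 38, 808–835.

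Fang, X., Koike, Y., 2020. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Götze, F., 1979. Asymptotic expansions for bivariate von Mises functionals. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 50, 333–355.

Hall, P., 1986. On the number of bootstrap simulations required to construct a confidence interval. Annals of Statistics 14, 1453–1462.

Hall, P., 1992. The Bootstrap and Edgeworth Expansion. Springer, New York.

Huang, K.H., Liu, X., Duncan, A., Gandy, A., 2023. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. Conference on Learning Theory, 3827–3918.

Koike, Y., 2024. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H., Xu, J.-Y., 2026. Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

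Petrov, V.V., 1975. Sums of Independent Random Variables. Springer, Berlin.

Talagrand, M., 1996. A new look at independence. Annals of Probability 24, 1–34.

Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X., 2019. A feasible high dimensional randomization test for the mean vector. Journal of Statistical Planning and Inference 199, 160–178. (Theorem and algorithm numbers above refer to the manuscript version, "A randomization test for mean vector in high dimension".)

Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 5, 302–305.
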